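\documentclass[11pt,oneside,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\osc}{osc}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\CL}{C_{\mathrm{LSI}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\tpi}{\widetilde{\pi}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hs}{\widehat{s}}

\begin{document}

\title[Time-uniform accuracy of sequential Langevin sampling]{Time-uniform Accuracy of Score-based Sequential Langevin Sampling}
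\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Score-based sequential Langevin sampling (SSLS) is a nonlinear filter that learns the score of its own forecast and assimilates each observation by Langevin Monte Carlo. Its known total variation bound loses a fixed power of the accuracy at every step, and tends to a floor that better scores and smaller step sizes do not lower. We remove the floor for Lipschitz dynamics with Gaussian noise. If the posteriors are smooth, satisfy a log-Sobolev inequality, and have bounded condition numbers, then the error of warm-started SSLS is at all times linear in the score matching error, up to a factor polynomial in the dimension and polylogarithmic in the accuracy. Filter stability is not assumed. We derive it, with a dimension-free rate, from forward and reverse hypercontractivity of the prediction step. A three-dimensional example shows that the bound fails under the original assumptions alone, so some further condition on the dynamics is needed.
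\end{abstract}

\maketitle

\section{Introduction}

A data assimilation system feeds its own output back into itself, since each estimated posterior generates the prior for the next observation. Such systems run for very many cycles. The basic theoretical question is therefore whether a fixed effort per cycle keeps the error small indefinitely.

For particle filters, the answer is known under mixing or drift conditions on the model~\cite{DG,Wh13}. For filters built from learned transports or controls, recent time-uniform bounds take exponential stability of the exact filter as a hypothesis~\cite{AHJMT,LZL}.

Ding, Duan, Jiao, Yang, Yuan and Zhang~\cite{Ding} introduced score-based sequential Langevin sampling (SSLS) and analyzed it without that hypothesis. Their main assumption is a log-Sobolev inequality (LSI) for the posteriors. If the first update has total variation (TV) error $\eps$, their main result~\cite[Theorem 3.15]{Ding} bounds the error $k$ steps later by
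\begin{equation}\label{eq:old}
\big\{C(\CL\eta_\chi+T)\CL^{1/4}\big\}^{\frac{1-\gamma^k}{2(1-\gamma)}}\,\eps^{\gamma^k},\qquad \gamma\in(0,1).
\end{equation}
Here $T$ is the Langevin time, $\eta_\chi$ measures the warm start, and $C$ depends on the dimension and on a regularity constant. To certify a fixed accuracy at time $k$, this bound needs $\eps$ to be doubly exponentially small in $k$. Its limit as $k\to\infty$ involves neither the step size nor the score matching error, and is at least one when $CT\ge1$.

This paper proves a bound that is uniform in $k$ and vanishes with the local errors. The contributions are as follows.
\begin{enumerate}[(i)]
\item For Lipschitz dynamics with Gaussian noise and a pointwise warm start, SSLS with step size $h$ and $L^2$ score error $\Delta$ satisfies
\begin{equation*}
\sup_{k\ge1}\eps^k_{\tv}\le \mathrm{poly}(d,T)\,\big(e^{-T/(128\CL)}+\sqrt h+\Delta\big)
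\end{equation*}
(Theorem~\ref{thm:main}). The exponent of $\Delta$ is optimal, and the learned scores need no regularity or growth condition. Under the weaker $\chi^2$ warm start of~\cite{Ding}, a time-uniform polynomial rate holds once distant particles are discarded (Theorem~\ref{thm:chi}).
\item In this setting the LSI and a bounded condition number force the exact filter to forget its initial law exponentially fast, at a rate free of the dimension (Theorem~\ref{thm:forget}). The signal need not be ergodic, and no log-concavity is used.
\item Under the assumptions of~\cite{Ding} alone, the error can reach a constant after $O(\log(1/\Delta))$ steps, even if every update starts from the true posterior (Proposition~\ref{prop:counter}).
\end{enumerate}

\subsection{Notations}
Measures are identified with their densities. We write $\mu(f)=\int f\,d\mu$, and $\mu(\cdot|A)$ for $\mu$ conditioned on $A$. The TV distance is half the $L^1$ distance, and $t_+=\max\{t,0\}$. The letter $c$ denotes absolute constants that may change between occurrences, while $c_0,c_1,c_2$ are fixed absolute constants. We write $A\asymp B$ if $A/c\le B\le cA$. For nonnegative $u,v$ with positive finite integrals, the triangle inequality gives
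\begin{equation}\label{eq:normalize}
\big\|u/\|u\|_{L^1}-v/\|v\|_{L^1}\big\|_{L^1}\le 2\|u-v\|_{L^1}/\|u\|_{L^1}.
\end{equation}

\subsection{Organization}
Section~\ref{sec:method} recalls the algorithm, and Section~\ref{sec:results} states the guarantees. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Score-based Sequential Langevin Sampling}\label{sec:method}

\subsection{Problem formulation}
Let $(X_k)_{k\ge1}$ be a Markov chain in $\R^d$ with initial density $q_1$ and transition kernels $\rho_k$. Fix an observation sequence, and let $g_k(x)$ be the likelihood of the $k$-th observation. We take $q_1$ and $g_k$ to be positive and $C^1$. The posteriors $\pi_k$ and the prediction distributions $q_k$ satisfy
\begin{equation}\label{eq:filter}
\pi_k=g_kq_k/q_k(g_k),\qquad q_{k+1}=\pi_k\rho_k .
\end{equation}
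A constant factor in $g_k$ affects neither the filter nor the algorithm, so we normalize $q_k(g_k)=1$.

\subsection{Prediction and update}
SSLS produces estimates $\hpi_k$ of $\pi_k$. Its prediction distributions, and the posteriors they induce, are
\begin{equation}\label{eq:approx}
\hq_1=q_1,\qquad \hq_{k+1}=\hpi_k\rho_k,\qquad \tpi_k=g_k\hq_k/\hq_k(g_k).
\end{equation}
At time $k$, score matching supplies a measurable estimate $\hs_k$ of $\nabla\log\hq_k$. The update draws $\widehat Z_0$ from an initial law $\pi_k^0$ and iterates
\begin{equation}\label{eq:lmc}
\widehat Z_{(\ell+1)h}=\widehat Z_{\ell h}+h(\nabla\log g_k+\hs_k)(\widehat Z_{\ell h})+\sqrt{2h}\,N_\ell,\qquad 0\le\ell<K,
\end{equation}
with independent standard Gaussians $N_\ell$. The output $\hpi_k$ is the law of $\widehat Z_T$, where $T=Kh$. As in~\cite[Section 3]{Ding}, the update is not annealed and the $\hs_k$ are treated as given functions.

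\section{Time-uniform Convergence Guarantees}\label{sec:results}

\subsection{Notations and assumptions}
The assimilation error is $\eps^k_{\tv}=\|\hpi_k-\pi_k\|_{\tv}$. Each assumption below is imposed for all $k\ge1$.

\begin{assumption}[Lipschitz score]\label{as:lip}
The function $\nabla\log\pi_k$ is $\lambda$-Lipschitz.
\end{assumption}

\begin{assumption}[Log-Sobolev inequality]\label{as:lsi}
There is $\CL\ge1$ with $\ent_{\pi_k}(f^2)\le2\CL\,\pi_k(|\nabla f|^2)$ for all $f\in C_c^\infty(\R^d)$.
\end{assumption}

\begin{assumption}[Dynamics and condition number]\label{as:model}
\leavevmode
\begin{enumerate}[(i)]
\item $X_{k+1}=F_k(X_k,V_k)+\sigma\xi_k$, where $F_k$ is jointly $L$-Lipschitz, $\sigma>0$, and $V_k,\xi_k$ are standard Gaussian vectors independent of each other and of the past.
\item $\sup_xg_k(x)/q_k(g_k)\le\kappa$. Equivalently, $\pi_k\le\kappa q_k$.
\end{enumerate}
\end{assumption}

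\begin{assumption}[Error of score matching]\label{as:sm}
$\hq_k(|\hs_k-\nabla\log\hq_k|^2)\le\Delta^2$.
\end{assumption}

Assumptions~\ref{as:lip},~\ref{as:lsi} and~\ref{as:sm} are those of~\cite{Ding}, without the requirement that the posteriors be centered. The condition number $\kappa$ comes from~\cite{Purohit} and also enters the bounds of~\cite{Ding}. Assumption~\ref{as:model}(i) takes the place of their regularity assumption, which reads
\begin{equation}\label{eq:oldreg}
\rho_k(x|x'),\ \|\nabla_x\rho_k(x|x')\|_\infty\le B,\qquad
|\nabla\log q_k|,\ |\nabla\log\hq_k|,\ |\hs_k|\le B(1+|x|).
\end{equation}
The implementation in~\cite{Ding} convolves each forecast with a Gaussian before learning its score. If this inflation is counted as model noise, it supplies the term $\sigma\xi_k$.

\begin{example}
Let $q_1$ be Gaussian. Assumptions~\ref{as:lip}--\ref{as:model} hold for $X_{k+1}=AX_k+\sigma\xi_k$ with any matrix $A$, if the state is observed in Gaussian noise and the innovations are bounded. They also hold if the $F_k$ are uniformly bounded and Lipschitz, and the functions $\log g_k$ have uniformly bounded oscillation and Hessian. In that case the LSI follows from~\cite{CCN} and the Holley--Stroock principle.
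\end{example}

The exponents in our bounds are governed by
\begin{equation*}
r=\max\{2,\ L^2\CL/\sigma^2\}.
\end{equation*}
For a tolerance $\delta\in(0,1)$ and $k\ge2$, let $\B_k$ be the ball centered at the coordinatewise median of $\hq_k$ with radius
\begin{equation*}
R=5\sigma\sqrt{r(d+\log(1/\delta))}.
\end{equation*}
Set $\B_1=\R^d$.

\subsection{Stability of the exact filter}

\begin{theorem}[Dimension-free forgetting]\label{thm:forget}
Suppose Assumptions~\ref{as:lsi} and~\ref{as:model} hold. There is $\Gamma\in[1,(2\kappa)^{cr\log r}]$ with the following property. Let $\mu_k$ be a probability density with $\|\mu_k-\pi_k\|_{\tv}\le1/2$, and let $(\mu_n)_{n\ge k}$ be the posteriors generated from it by~\eqref{eq:filter}. Then
\begin{equation*}
\chi^2(\mu_n\|\pi_n)\le\Gamma^4e^{-2(n-k)/\Gamma}\,\chi^2(\mu_k\|\pi_k).
\end{equation*}
\end{theorem}

Appendix~\ref{app:forget} contains the proof. No relation between $r$ and $\kappa$ is required, so a single cycle may well expand errors. However, a prediction raises the exponent $p$ to which a density ratio is integrable, while an update costs only a factor $\kappa^{1/p}$. Since $p$ grows geometrically, the product of these costs is finite.

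\subsection{Convergence analysis for assimilation}
The following theorem is our main result.

\begin{theorem}[Time-uniform error of assimilation]\label{thm:main}
There is an absolute constant $c_0$ such that the following holds under Assumptions~\ref{as:lip}--\ref{as:sm}. Let $\delta\in(0,1)$ satisfy
\begin{equation*}
\delta\ \ge\underbrace{\exp\Big(-\frac{T}{128\CL}\Big)}_{\text{Langevin diffusion}}+\underbrace{\sqrt h}_{\text{discretization}}+\underbrace{\Delta}_{\text{score estimation}},
\end{equation*}
and suppose that for some $M\ge1$ and all $k$,
\begin{equation}\label{eq:warm}
\pi_k^0\le M\big(\pi_k+\tpi_k(\cdot|\B_k)\big).
\end{equation}
Put $\Lambda=(d+\lambda+r+T+1/\sigma)^{r\log(2M\kappa)}$. If $\delta\le\Lambda^{-c_0r}$, then
\begin{equation*}
\sup_{k\ge1}\eps^k_{\tv}\le\Lambda^{c_0}\delta .
\end{equation*}
Without this restriction on $\delta$, we have $\sup_k\eps^k_{\tv}\le\Lambda^{c_0r}\delta$.
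\end{theorem}

\begin{corollary}\label{cor:complexity}
Fix $\lambda,\CL,L,\sigma,\kappa,M$, let $\eps\in(0,1)$, and put $N=d+2+\log(1/\eps)$. There is $A$, independent of $d$ and $\eps$, such that the choice
\begin{equation*}
\delta=\eps N^{-A},\qquad T=128\CL\log(3/\delta),\qquad K=\lceil9T/\delta^2\rceil,\qquad \Delta\le\delta/3
\end{equation*}
in Theorem~\ref{thm:main} gives $\sup_k\eps_{\tv}^k\le\eps$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}. Thus $\eps^{-2}\mathrm{poly}(d,\log(1/\eps))$ Langevin iterations per cycle suffice for all time. Up to logarithms, this is the dependence on $\eps$ that~\cite{Ding} obtains for the first cycle.

\medskip\noindent\textbf{Dependence on the score error.}
At the first cycle, the TV bound of~\cite{Ding} scales as $\Delta^{1/(4+32B\CL)}$, and the exponent then shrinks geometrically. Our exponent is one, and it cannot be larger. Take $F_k=0$, $\sigma=1$, $g_k=1$, $\pi_k^0=\pi_k=N(0,I_d)$ and $\hs_k(x)=-x+\Delta e_1$. For $h,\Delta\le1\le T$, the first coordinate of $\widehat Z_T$ is Gaussian with mean at least $\Delta/2$ and variance at most $2$. Hence $\eps^k_{\tv}\ge\Delta/c$.

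\medskip\noindent\textbf{Idea of the proof.}
Forgetting alone does not give Theorem~\ref{thm:main}. The chain~\eqref{eq:lmc} targets $\tpi_k$, which may have spurious modes and need not satisfy any LSI. The sampling error therefore depends on the errors already made. We show that the dependence is only through the regions where $\tpi_k/\pi_k$ is far from one. Hypercontractivity makes the contribution of past errors to the mass of these regions superlinear, and this closes an induction in $k$.

\medskip\noindent\textbf{Warm start.}
Condition~\eqref{eq:warm} holds if $\pi_k^0\le M\pi_k$. It also covers initializations that do not refer to the true posterior. The restricted forecast $\hq_k(\cdot|\B_k)$ satisfies it when $\sup g_k/\inf g_k\le M$. For a general likelihood, thinning that forecast by rejection with weight $g_k$ gives $M=1$.

For a warm start in $\chi^2$-divergence, we let the algorithm discard outputs outside $\B_k$. That is, \emph{localized SSLS} takes $\hpi_k$ to be the law of $\widehat Z_T$ conditioned on $\B_k$.

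\begin{theorem}[Warm start in $\chi^2$-divergence]\label{thm:chi}
There is an absolute constant $c_0$ such that the following holds for localized SSLS under Assumptions~\ref{as:lip}--\ref{as:sm}. Suppose $\chi^2(\pi_k^0\|\pi_k)\le\eta_\chi^2$ for all $k$. Let $\delta\in(0,1)$ and
\begin{equation*}
T=\delta^{-2r-1},\qquad h\le\delta^{11r},\qquad \Delta\le\delta^{3r}.
\end{equation*}
Put $\Lambda_*=(d+\lambda+r+\CL+\eta_\chi+1/\sigma+\log(1/\delta))^{r\log(2\kappa)}$. If $\delta\le\Lambda_*^{-c_0r}$, then $\sup_k\eps^k_{\tv}\le\Lambda_*^{c_0}\sqrt\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\subsection{Discussion of the assumption on the dynamics}
Theorem~\ref{thm:main} becomes false if Assumption~\ref{as:model}(i) is replaced by~\eqref{eq:oldreg}.

\begin{proposition}\label{prop:counter}
There are absolute constants $B,\kappa$ and $\eps_0>0$ such that, for every sufficiently large integer $n$, some model on $\R^3$ with $\pi_k^0=\pi_k=N(0,I_3)$ and some score estimators have the following property. For all $T\ge12n$ and $h\le e^{-7n}$, Assumptions~\ref{as:lip},~\ref{as:lsi},~\ref{as:model}(ii),~\ref{as:sm} and~\eqref{eq:oldreg} hold with $\lambda=\CL=1$ and $\Delta=e^{-n/3}$, yet $\eps_{\tv}^{n-1}\ge\eps_0$.
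\end{proposition}

The construction is given in Appendix~\ref{app:counter}.

\section{Related work}\label{sec:related}

\subsection{Error bounds for learned filters}
The closest work is~\cite{Ding}, from which we take the algorithm and most of the setting. We know of no later improvement of~\eqref{eq:old}. Al-Jarrah et al.~\cite{AHJMT} and Li, Zhao and Li~\cite{LZL} obtain time-uniform bounds for optimal transport filters and controlled-flow filters, respectively. Both assume geometric stability of the exact filter.

For a single target satisfying an LSI, Langevin Monte Carlo with an $L^2$-accurate score and a warm start was analyzed by Lee, Lu and Tan~\cite{LLT}. Cao et al.~\cite{Cao} show that a small $L^2$ error does not suffice in general. In our setting the score is accurate for a law generated by the algorithm, and no functional inequality is assumed for that law.

\subsection{Stability of filters and Feynman--Kac flows}
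Stability and perturbation bounds under mixing or drift and minorization conditions are developed in~\cite{DG,Wh13,DMG}. Minorization constants typically deteriorate with the dimension. Whiteley~\cite{Wh17} proves dimension-free Wasserstein contraction for affine signals and log-concave likelihoods.

The use of functional inequalities to bound Feynman--Kac propagators in $L^p$ goes back to Eberle and Marinelli~\cite{EM} and Schweizer~\cite{Schweizer}. There the mutation is an MCMC kernel, which is run long enough to compensate for the reweighting. In filtering the kernel is prescribed, and Theorem~\ref{thm:forget} needs no such balance.

\medskip\noindent\textbf{Sources of the tools.}
Forward hypercontractivity under simultaneous heat flow is due to Kook and Vempala~\cite{KV}, building on~\cite{Gross,CCSW}. Reverse hypercontractivity originates with Borell~\cite{Borell}. For a fixed reference measure, the principle that hyperboundedness and uniform positivity improvement yield exponential convergence appears in~\cite{Hino,Aida}. We also use weak Poincar\'e inequalities in the sense of~\cite{RW}, the forward--backward decomposition of~\cite{LZ}, a bound of~\cite{JZ} for Gaussian mixtures, and the Girsanov argument of~\cite{CCLLSZ}.

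\section{Conclusions}\label{sec:conclusion}
For Lipschitz dynamics with Gaussian noise, the inequality that makes each posterior easy to sample also stabilizes the filter. As a result, SSLS stays accurate for all time at a fixed cost per cycle.

Several limitations remain. The degree of the polynomial factor grows with $r$ and $\log(M\kappa)$, and we have not optimized it. The bound is polynomial in $d$ only when these quantities stay bounded. With Gaussian observation noise, the condition number is typically unbounded along an infinite record. Our proofs then apply up to any time $n$, with $\kappa$ taken as the maximum over $k\le n$. Annealing and the sample complexity of score matching are not analyzed here.

\appendix

\section*{Outline of Appendices}
Appendix~\ref{app:forget} treats the exact filter. Appendix~\ref{app:prop} shows how local errors propagate, and Appendix~\ref{app:step} analyzes one update. Appendix~\ref{app:main} combines these results, and Appendix~\ref{app:counter} gives the counterexample.

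We use the following standard facts~\cite{BGL,Chafai}. LSI constants tensorize, are multiplied by $L^2$ under $L$-Lipschitz maps, and add under convolution. A reweighting by a function with values in $[1,2]$ at most doubles them. An LSI with constant $C$ implies the Poincar\'e inequality with constant $C$, and the tail bound
\begin{equation}\tag{H}\label{eq:herbst}
\mathbb P\big(|X-\E X|>\sqrt C(\sqrt d+\sqrt{2t})\big)\le e^{-t}.
\end{equation}

\section{Stability of the Exact Filter}\label{app:forget}

Assumptions~\ref{as:lsi} and~\ref{as:model} are in force in this appendix and the next. Define
\begin{equation*}
\Q_kf=\frac{(f\pi_k)\rho_k}{q_{k+1}},\qquad \Q_{k,n}=\Q_{n-1}\cdots\Q_k,\qquad \|f\|_{p,k}=\pi_k(|f|^p)^{1/p},
\end{equation*}
where $\Q_{k,k}$ is the identity and $p$ may be negative. The operator $\Q_k$ is positive and fixes constants. One exact filtering step maps $f\pi_k$ to a multiple of $(\Q_kf)\pi_{k+1}$.

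\begin{lemma}[Hypercontractivity of the prediction]\label{lem:hyper}
Let $p'-1=(1+1/r)(p-1)$. If $p\ge1$, then $\|\Q_kf\|_{L^{p'}(q_{k+1})}\le\|f\|_{p,k}$. If $p<1$ and $f\ge0$ is bounded, the opposite inequality holds.
\end{lemma}

\begin{proof}
The case $p>1$ follows from~\cite[Theorem 1.2]{KV}. We give Gross's computation, which covers both directions. By monotone approximation, assume that $f$ lies between two positive constants.

Let $X\sim\pi_k$ and $U=F_k(X,V_k)$. The law $\nu_t$ of $U+\sqrt t\,\xi_k$ satisfies an LSI with constant $C_t=r\sigma^2+t$. Put $f_t(y)=\E[f(X)\mid U+\sqrt t\,\xi_k=y]$, so that $\nu_{\sigma^2}=q_{k+1}$ and $f_{\sigma^2}=\Q_kf$. Both $\nu_t$ and $f_t\nu_t$ solve the heat equation. Hence, for smooth $\Phi$ and $t>0$,
\begin{equation*}
\frac{d}{dt}\nu_t(\Phi(f_t))=-\frac12\nu_t\big(\Phi''(f_t)|\nabla f_t|^2\big).
\end{equation*}
The integration by parts is valid because $f_t$ has the same bounds as $f$ and $\nu_t(|\nabla f_t|^2)\le d\|f\|_\infty^2/t$. Take $p_t=1+(p-1)C_t/C_0$. Whenever $p_t\ne0$,
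\begin{equation*}
\frac{d}{dt}\log\|f_t\|_{L^{p_t}(\nu_t)}
=\frac{p_t-1}{p_t^2C_t\,\nu_t(f_t^{p_t})}\Big[\ent_{\nu_t}(f_t^{p_t})-2C_t\,\nu_t\big(|\nabla f_t^{p_t/2}|^2\big)\Big].
\end{equation*}
The bracket is nonpositive, and the norm extends continuously across $p_t=0$. So the norm is nonincreasing if $p\ge1$ and nondecreasing if $p<1$. By conditional Jensen, it is at most $\|f\|_{p_t,k}$ in the first case and at least $\|f\|_{p_t,k}$ in the second. Letting $t\downarrow0$ finishes the proof.
\end{proof}

Since $\pi_{k+1}\le\kappa q_{k+1}$, the lemma gives
\begin{equation}\label{eq:onestep}
\|\Q_kf\|_{p',k+1}\le\kappa^{1/p'}\|f\|_{p,k}\quad(p\ge1),\qquad
\|\Q_kf\|_{p',k+1}\ge\kappa^{1/p'}\|f\|_{p,k}\quad(p'<0).
\end{equation}
The choice $p=1/(2r+2)$ has $p'=-1/(2r)$. Since $f^p\ge f$ for $0\le f\le1$, we also obtain
\begin{equation}\label{eq:positive}
0\le f\le1,\quad\pi_k(f)\ge\tfrac12\quad\Longrightarrow\quad\|\Q_kf\|_{L^{-1/(2r)}(q_{k+1})}\ge4^{-r-1}.
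\end{equation}

\begin{lemma}\label{lem:forget}
There is $\Gamma\in[1,(2\kappa)^{cr\log r}]$ such that, for $n\ge k$,
\begin{equation*}
\inf_{t\in\R}\|\Q_{k,n}f-t\|_{2,n}\le\Gamma e^{-(n-k)/\Gamma}\|f\|_{2,k}.
\end{equation*}
Moreover, $\pi_n(\Q_{k,n}f)\ge1/\Gamma$ for every $f$ as in~\eqref{eq:positive}.
\end{lemma}

\begin{proof}
\textbf{Step (I). Moment bounds.} For $j\ge1$ put
\begin{equation*}
p_j=1+(1+\tfrac1r)^j,\qquad t_j=(1+\tfrac1{2r})(1+\tfrac1r)^{j-1}-1 .
\end{equation*}
Then $\sum_j1/p_j\le r$ and $p_j-2\ge t_j\ge(1+\frac1{2r})^j-1\ge j/(2r)$. For $j>2r$ we also have $t_j\ge\frac12(1+\frac1{2r})^j$, so $\sum_j1/t_j\le2r(3+\log2r)$. Iterating~\eqref{eq:onestep} yields
\begin{equation}\label{eq:upper}
\|\Q_{k,k+j}f\|_{p_j,k+j}\le\kappa^r\|f\|_{2,k}.
\end{equation}
For $f$ as in~\eqref{eq:positive}, it yields
\begin{equation}\label{eq:lower}
\|\Q_{k,k+j}f\|_{-t_j,k+j}\ge2a,\qquad 2a:=4^{-r-1}\kappa^{-2r(3+\log2r)}.
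\end{equation}

\textbf{Step (II). A contracting seminorm.} Fix $j=\lceil4r\log_2(32\kappa^r)\rceil$, so that $2^{-t_j/2}\le1/(32\kappa^r)$. With $\osc=\sup-\inf$, define
\begin{equation*}
N_k(f)=\inf\{\osc f_1+8\kappa^r\|f_2\|_{2,k}:\ f=f_1+f_2\}.
\end{equation*}
Suppose $\osc f_1=1$. After a shift and a change of sign, $f_1$ is as in~\eqref{eq:positive}. Then $u=\Q_{k,k+j}f_1$ lies in $[0,1]$, and $\pi_{k+j}(u<a)\le2^{-t_j}$ by~\eqref{eq:lower}. The decomposition $u=\max\{u,a\}-(a-u)_+$ gives
\begin{equation*}
N_{k+j}(u)\le1-a+8\kappa^ra\,2^{-t_j/2}\le1-a/2.
\end{equation*}
Suppose next that $\|f_2\|_{2,k}=1$, and let $u=\Q_{k,k+j}f_2$. By~\eqref{eq:upper},
\begin{equation*}
\|u\one_{\{|u|>2\kappa^r\}}\|_{2,k+j}\le\kappa^r2^{1-p_j/2}\le1/32 .
\end{equation*}
Thus $N_{k+j}(u)\le4\kappa^r+\kappa^r/4\le(1-a/2)\,8\kappa^r$. Together these estimates show that $N_{k+j}(\Q_{k,k+j}f)\le(1-a/2)N_k(f)$.

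\textbf{Step (III). Iteration.} Note that $\inf_t\|f-t\|_{2,k}\le N_k(f)\le8\kappa^r\|f\|_{2,k}$. Use~\eqref{eq:upper} for the first $(n-k)\bmod j$ steps and Step (II) for the remaining blocks. This bounds the left side of the claim by $8\kappa^{2r}(1-a/2)^{\lfloor(n-k)/j\rfloor}\|f\|_{2,k}$. So we may take $\Gamma=\max\{16\kappa^{2r},2j/a\}$. The last assertion follows from~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forget}]
For $f=\mu_k/\pi_k$ we have $\chi^2(\mu_n\|\pi_n)=\var_{\pi_n}(\Q_{k,n}f)/\pi_n(\Q_{k,n}f)^2$. Apply the first part of Lemma~\ref{lem:forget} to $f-1$ and the second part to $\min\{f,1\}$.
\end{proof}

The errors made by SSLS are small only in $L^1$. The next lemma shows that a very weak pointwise bound is enough to pass to $L^2$.

\begin{lemma}\label{lem:L1}
Let $H\ge3$, $m=\lceil2r\log H\rceil$ and $\alpha\ge e^{-H}$. If $|v|\le e^H$ and $\|v\|_{1,k}\le\alpha$, then for $n\ge k$,
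\begin{equation*}
\|\Q_{k,k+m}v\|_{2,k+m}\le8\kappa^m\alpha,\qquad
\inf_{t\in\R}\|\Q_{k,n}v-t\|_{1,n}\le8\Gamma(3\kappa)^me^{-(n-k)/\Gamma}\alpha .
\end{equation*}
\end{lemma}

\begin{proof}
For $p=1+1/H$ we have $\|v\|_{p,k}\le\alpha(e^H/\alpha)^{1/(H+1)}\le8\alpha$. Since $(1+1/r)^m\ge H$, applying~\eqref{eq:onestep} $m$ times raises the exponent to at least $2$. This proves the first bound. The second follows from it and Lemma~\ref{lem:forget} if $n\ge k+m$, and from $\|\Q_{k,n}v\|_{1,n}\le\kappa^m\alpha$ otherwise.
\end{proof}

\section{Propagation of Local Errors}\label{app:prop}

In this appendix $(\hpi_k)$ is any sequence of probability densities, and $\tpi_k$ is defined by~\eqref{eq:approx}. Put
\begin{equation*}
f_k=\tpi_k/\pi_k,\qquad b_k=\pi_k\big((f_k-4)_+\big).
\end{equation*}
Thus $b_k$ is the mass by which $\tpi_k$ exceeds $4\pi_k$. The sampler is allowed to miss this mass.

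\begin{proposition}\label{prop:prop}
There is an absolute constant $c_1$ such that the following holds. Let $M\ge1$, $H\ge r+1$ and $\Lambda_0=H^{r\log(2M\kappa)}$. Let $\eps,\zeta>0$ satisfy
\begin{equation}\label{eq:scales}
\max\{e^{-H},\eps^{1+1/(2r)}\}\le\zeta\le\Lambda_0^{-c_1}\eps .
\end{equation}
Suppose that, whenever $k=1$ or $\eps^{k-1}_{\tv}\le\eps$, there is a probability density $\mu_k$ with
\begin{equation}\label{eq:local}
\|\hpi_k-\mu_k\|_{\tv}\le\zeta,\qquad \mu_k\le\min\{M\tpi_k,e^H\pi_k\},\qquad\|\mu_k-\tpi_k\|_{\tv}\le\zeta+Mb_k .
\end{equation}
Then $\sup_k\eps^k_{\tv}\le\eps$.
\end{proposition}

\begin{proof}
Let $m$ be as in Lemma~\ref{lem:L1}. The quantities $M$, $\kappa$, $\Gamma$ and $(3M\kappa)^m$ are all at most $\Lambda_0^c$, and no constant $c$ below depends on $c_1$. By~\eqref{eq:scales}, $\eps\le\Lambda_0^{-2rc_1}$. So $4\kappa\Gamma\eps\le1$ and $\zeta\le\eps/2$ once $c_1$ is large. We omit the time index from norms.

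Put $v_k=\mu_k/\pi_k$. We prove by induction that $\|v_k-1\|_1\le\eps$, which implies $\eps^k_{\tv}\le\eps/2+\zeta\le\eps$. Suppose this holds for all $k<n$, so that $\mu_1,\dots,\mu_n$ exist. For $k<n$, the number $z_k=\pi_{k+1}(\Q_kv_k)$ satisfies $|z_k-1|\le\kappa\eps\le1/2$. The densities $g_{k+1}(\mu_k\rho_k)$ and $g_{k+1}(\hpi_k\rho_k)$ differ by at most $2\kappa\zeta$ in $L^1$. Hence~\eqref{eq:normalize} gives
\begin{equation}\label{eq:frec}
f_{k+1}=z_k^{-1}\Q_kv_k+\omega_{k+1},\qquad\|\omega_{k+1}\|_1\le8\kappa\zeta .
\end{equation}

\textbf{Step (I). We show that $b_k\le\Lambda_0^c\zeta$ for $k\le n$.} For $k<n$ let
\begin{equation*}
u_k=(v_k-3M)_+,\qquad w_k=\min\{(v_k-1)_+,3M\}.
\end{equation*}
Then $v_k\le1+w_k+u_k$ and $\|w_k\|_2^2\le3M\eps$. Also $u_k\le e^H$, $\|u_k\|_1\le\eps$, and $u_k\le M(f_k-3)_+$ by~\eqref{eq:local}. From~\eqref{eq:frec} and $z_k^{-1}\le2$,
\begin{equation}\label{eq:excess}
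(f_{k+1}-3)_+\le2\Q_ku_k+y_{k+1},\qquad y_{k+1}:=(2\Q_kw_k-1)_++|\omega_{k+1}| .
\end{equation}
Since $(t-1)_+\le t^{2+1/r}$ for $t\ge0$, inequality~\eqref{eq:onestep} with $p=2$ gives
\begin{equation*}
\|y_{k+1}\|_1\le\kappa(12M\eps)^{1+1/(2r)}+8\kappa\zeta\le152\kappa M^2\zeta .
\end{equation*}
We have $f_1=1$, so $b_1=0$ and $u_1=0$. For $2\le k\le n$, iterate~\eqref{eq:excess} a total of $j=\min\{m,k-1\}$ times:
\begin{equation*}
(f_k-3)_+\le U+\sum_{i=0}^{j-1}(2M)^i\Q_{k-i,k}\,y_{k-i},\qquad U:=(2M)^j\Q_{k-j,k}\,u_{k-j}.
\end{equation*}
If $j=k-1$, then $U=0$. Otherwise $j=m$, and Lemma~\ref{lem:L1} gives $\|U\|_2\le8(2M\kappa)^m\eps$. Using $(U-1)_+\le U^2$ and $\eps^2\le\zeta$, we conclude that
\begin{equation*}
b_k\le\|U\|_2^2+\sum_{i=0}^{j-1}(2M\kappa)^i\|y_{k-i}\|_1\le\Lambda_0^c\zeta .
\end{equation*}

\textbf{Step (II). We sum the local errors.} Let $\ell_1=v_1-1$ and $\ell_{k+1}=v_{k+1}-z_k^{-1}\Q_kv_k$. For $k\le n$ we have $|\ell_k|\le2e^H$. By~\eqref{eq:local},~\eqref{eq:frec} and Step (I), we also have $\|\ell_k\|_1\le\Lambda_0^c\zeta$. Unrolling the definition gives
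\begin{equation*}
v_n=\prod_{i=1}^{n-1}z_i^{-1}+\sum_{k=1}^n\Big(\prod_{i=k}^{n-1}z_i^{-1}\Big)\Q_{k,n}\ell_k .
\end{equation*}
Here $z_i^{-1}\le e^{2\kappa\eps}\le e^{1/(2\Gamma)}$. Since $\pi_n(v_n)=1$, Lemma~\ref{lem:L1} applied to $\ell_k/2$ yields
\begin{equation*}
\|v_n-1\|_1\le2\inf_{t\in\R}\|v_n-t\|_1\le\Lambda_0^c\zeta\sum_{k=1}^ne^{-(n-k)/(2\Gamma)}\le\Lambda_0^c\zeta .
\end{equation*}
For $c_1$ large this is at most $\eps$, which closes the induction.
\end{proof}

\section{Analysis of One Update}\label{app:step}

Suppose Assumptions~\ref{as:lip}--\ref{as:sm} hold. Fix $k\ge2$, and assume $\eps_{\tv}^{k-1}\le\eps\le1/(8\kappa)$. We drop the index $k$ and write $s=\log(1/\delta)$. Since $\|\hq-q\|_{\tv}\le\eps$ and $0\le g\le\kappa$, we have $|\hq(g)-1|\le1/8$. Together with~\eqref{eq:normalize}, this gives
\begin{equation}\label{eq:basic}
\tpi\le2\kappa\hq,\qquad b\le\|\tpi-\pi\|_{\tv}\le2\kappa\eps\le\tfrac14,\qquad \tfrac12w\le f\le2\hq/q,
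\end{equation}
where $w=\Q_{k-1}\min\{1,\hpi_{k-1}/\pi_{k-1}\}$ takes values in $(0,1]$. Let $a$ be the mean of $q$, and put $G(x)=|x-a|^2/\sigma^2+3rd$.

\begin{lemma}\label{lem:smooth}
\leavevmode
\begin{enumerate}[(i)]
\item $q(G>6r(d+t))\le e^{-t}$ for $t\ge0$. Also $q(\B^c)\le\delta$, and $|x-a|\le2R$ on $\B$.
\item $f\le2e^G$ and $|\nabla\log w|^2\le8(G+\log(1/w))/\sigma^2$. The Hessians of $\log q$ and $\log\hq$ have operator norm at most $2G/\sigma^2$.
\item $q(w<1/2)\le6\eps^{1+1/(2r)}$, and $q(w<2\tau)\le4\tau^{1/(2r)}$ for $\tau>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The law $q$ satisfies an LSI with constant $(r+1)\sigma^2\le\frac32r\sigma^2$, so the first claim follows from~\eqref{eq:herbst}. Each half-space cut out by a coordinate median of $\hq$ has $q$-mass at least $1/4$. By Chebyshev's inequality, the center of $\B$ is therefore within $2\sigma\sqrt{(r+1)d}$ of $a$. The other claims follow from~\eqref{eq:herbst} and $\sigma\sqrt{r+1}(3\sqrt d+\sqrt{2s})\le R$.

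(ii) Let $\phi_\sigma$ be the density of $N(0,\sigma^2I_d)$. For $p=\nu*\phi_\sigma$ with $0<\nu(\R^d)\le1$, put $G_p=\log(\phi_\sigma(0)/p)$. Given $x$, let $\xi=(x-y)/\sigma$, where $y$ has law proportional to $\phi_\sigma(x-y)\nu(dy)$. Then
\begin{equation*}
\nabla\log p=-\frac{\E\xi}{\sigma},\qquad\nabla^2\log p=\frac{\mathrm{Cov}(\xi)-I_d}{\sigma^2},\qquad e^{\E|\xi|^2/2}\le\E e^{|\xi|^2/2}\le e^{G_p}.
\end{equation*}
Hence $|\nabla\log p|^2\le2G_p/\sigma^2$ and $\|\nabla^2\log p\|\le\max\{1,2G_p\}/\sigma^2$.

For $p=q$, the measure $\nu$ has mean $a$ and LSI constant at most $r\sigma^2$. So it gives mass at least $1/2$ to $\{|y-a|^2\le2r\sigma^2d\}$. For $p=\hq$, this mass is at least $1/2-\eps\ge1/4$. In both cases $G_p\le\log4+|x-a|^2/\sigma^2+2rd\le G$. This proves the Hessian bounds. It also gives $f\le2e^G$, because $\hq\le\phi_\sigma(0)$. Finally, $p=wq$ has the above form with $G_p=G_q+\log(1/w)$, and $\nabla\log w=\nabla\log(wq)-\nabla\log q$.

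(iii) We have $1-w=\Q_{k-1}\varphi$ with $0\le\varphi\le1$ and $\pi_{k-1}(\varphi)\le\eps$. Lemma~\ref{lem:hyper} with $p=2$ and Markov's inequality give $q(w<1/2)\le2^{2+1/r}\eps^{1+1/(2r)}$. Likewise,~\eqref{eq:positive} gives $q(w<2\tau)\le(2\tau\cdot4^{r+1})^{1/(2r)}$. Now use $r\ge2$.
\end{proof}

Let $(P_t)$ be the semigroup of $dZ_t=\nabla\log\tpi(Z_t)\,dt+\sqrt2\,dW_t$. The drift is locally Lipschitz and $\tpi$ is a probability measure. Hence the diffusion is conservative and reversible for $\tpi$, with Dirichlet form $\mathcal E(u)=\tpi(|\nabla u|^2)$; see~\cite{FOT}. Let $\widehat P$ be the transition kernel of the $K$ steps~\eqref{eq:lmc}.

\begin{lemma}[Weak Poincar\'e inequality]\label{lem:wpi}
Let $\tau\in(0,1/4]$ satisfy $q(w<2\tau)\le6\delta$. If $0\le u\le1$ and $u$ is in the domain of $\mathcal E$, then
\begin{equation*}
\var_\pi(u)\le\frac{8\CL}{\tau}\mathcal E(u)+\beta,\qquad\beta:=c\kappa\delta\Big\{1+\frac{r\CL}{\sigma^2}\Big(d+\log\frac1{\tau\delta}\Big)\Big\}.
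\end{equation*}
\end{lemma}

\begin{proof}
Let $\psi=\min\{1,(w/\tau-1)_+\}$. The Poincar\'e inequality for $\pi$ gives
\begin{equation*}
\var_\pi(u)\le2\var_\pi(\psi u)+2\pi(\psi<1)\le4\CL\,\pi(\psi^2|\nabla u|^2)+4\CL\,\pi(|\nabla\psi|^2)+12\kappa\delta .
\end{equation*}
Where $\psi>0$ we have $f\ge\tau/2$, so $\pi(\psi^2|\nabla u|^2)\le2\mathcal E(u)/\tau$. Moreover, $|\nabla\psi|\le2|\nabla\log w|\one_{\{\tau<w<2\tau\}}$ almost everywhere. By Lemma~\ref{lem:smooth}(ii),
\begin{equation*}
\pi(|\nabla\psi|^2)\le\frac{32\kappa}{\sigma^2}\int_{\{w<2\tau\}}\Big(G+\log\frac1\tau\Big)\,dq .
\end{equation*}
Split $G$ at the level $6r(d+s)$. Lemma~\ref{lem:smooth}(i) then bounds its integral over $\{w<2\tau\}$ by $36r(d+s)\delta+6r\delta$, and the claim follows.
\end{proof}

\begin{lemma}[Confinement and discretization]\label{lem:disc}
Let $\mu^0\le M_1\tpi$ be a probability density supported in $\B$, and put $s_1=\log(M_1/\delta)$. Let $\B^+$ be the ball concentric with $\B$ of radius $R+3\sqrt{2T(d+s_1)}$. Then $G^+:=\sup_{\B^+}G\le c(r+T/\sigma^2)(d+s_1)$. With $\lambda_+=\lambda+4G^+/\sigma^2$,
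\begin{equation*}
\mu^0P_T(\B^+)\ge1-2\delta,\qquad\|\mu^0P_T-\mu^0\widehat P\|_{\tv}\le2\delta+\sqrt{M_1T(\kappa\Delta^2+\lambda_+^2dh)} .
\end{equation*}
\end{lemma}

\begin{proof}
The bound on $G^+$ follows from Lemma~\ref{lem:smooth}(i). Up to a constant, $\log\tpi=\log\pi+\log\hq-\log q$. So by Lemma~\ref{lem:smooth}(ii), the drift $\mathbf b=\nabla\log\tpi$ is $\lambda_+$-Lipschitz on $\B^+$.

First let $Z$ be stationary. By reversibility, $(Z_{T-t})_{t\le T}$ solves the same equation with another Brownian motion $\overline W$. Subtracting the two equations cancels the drift:
\begin{equation*}
\sqrt2\,(Z_t-Z_{t'})=(W_t-W_{t'})-(\overline W_{T-t'}-\overline W_{T-t}),\qquad 0\le t'\le t\le T .
\end{equation*}
In particular, $\E|Z_t-Z_{t'}|^2\le2d(t-t')$. Doob's inequality for $e^{|W_t|^2/(4T)}$ gives
\begin{equation*}
\mathbb P\Big(\sup_{t\le T}|W_t|^2>4T(d+s_1)\Big)\le2^{d/2}e^{-d-s_1}\le\delta/M_1,
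\end{equation*}
and the same holds for $\overline W$. Hence $\sup_{t\le T}|Z_t-Z_0|\le3\sqrt{2T(d+s_1)}$ outside an event of probability $2\delta/M_1$.

Now let $Z_0\sim\mu^0$. The path law is at most $M_1$ times the stationary one. Thus the exit time $\theta$ from $\B^+$ satisfies $\mathbb P(\theta<T)\le2\delta$, which proves the first bound. Put $\widehat{\mathbf b}=\nabla\log g+\hs$ and $t_-=h\lfloor t/h\rfloor$. Compare $Z$ with the continuous interpolation of~\eqref{eq:lmc}, both stopped on leaving $\B^+$. By Girsanov's theorem, localized as in~\cite{CCLLSZ}, the relative entropy of the first stopped law with respect to the second is at most
\begin{equation*}
\frac14\E\int_0^{\theta\wedge T}|\mathbf b(Z_t)-\widehat{\mathbf b}(Z_{t_-})|^2dt\le\frac{M_1T}2\big(2\lambda_+^2dh+\tpi(|\mathbf b-\widehat{\mathbf b}|^2)\big).
\end{equation*}
By~\eqref{eq:basic} and Assumption~\ref{as:sm}, $\tpi(|\mathbf b-\widehat{\mathbf b}|^2)\le2\kappa\Delta^2$. Apply Pinsker's inequality to the events $\{Z_T\in A,\ \theta\ge T\}$ and add $\mathbb P(\theta<T)$. This bounds $\mu^0P_T(A)-\mu^0\widehat P(A)$ as claimed, for every Borel set $A$.
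\end{proof}

\noindent\textbf{The initial step.}
For $k=1$ we have $\tpi=\pi$ and $\B=\B^+=\R^d$. Set $w=1$ and $G=0$. Then~\eqref{eq:basic}, the bounds $q(\B^c)\le\delta$ and $f\le2e^G$, and Lemma~\ref{lem:smooth}(iii) are trivial. Lemma~\ref{lem:wpi} follows from the Poincar\'e inequality, and Lemma~\ref{lem:disc} holds with the same proof and $\lambda_+=\lambda$. Apart from upper bounds on $G$, these are the only facts used below, so the next appendix covers $k=1$ as well.

\section{Proofs of the Assimilation Bounds}\label{app:main}

In both theorems we verify~\eqref{eq:local}. The constant $c_2$ is chosen last, and no constant $c$ depends on it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eps=\Lambda^{c_2}\delta$ and $c_0=3c_2$. Note that $\Lambda\ge\max\{d+\lambda+r+T+1/\sigma,\ 2M\kappa\}$. For $c_2$ large, the condition $\delta\le\Lambda^{-c_0r}$ therefore implies
\begin{equation*}
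\eps^{1+1/(2r)}\le\delta\le\eps\le1/(30M\kappa).
\end{equation*}
Since $1\le s\le T/(128\CL)$, both $s$ and $\CL$ are at most $T$. Fix $k$ such that $k=1$ or $\eps^{k-1}_{\tv}\le\eps$, and use the notation of Appendix~\ref{app:step}.

\textbf{Step (I). The initial law.} We have $\tpi(\B)\ge1-\kappa\delta-1/4\ge1/2$, so~\eqref{eq:warm} gives $\pi^0\le M(1+2f\one_\B)\pi$. By Lemma~\ref{lem:smooth}(iii), $q(w<1/2)\le6\delta$, and hence $\pi(f<1/4)\le6\kappa\delta$. For $\Omega=\B\cap\{f\ge1/4\}$, it follows that
\begin{equation*}
\pi^0(\Omega^c)\le13M\kappa\delta\le\tfrac12,\qquad\mu^0:=\pi^0(\cdot|\Omega)\le12M\tpi .
\end{equation*}

\textbf{Step (II). Mixing.} Apply Lemma~\ref{lem:wpi} with $\tau=1/4$, for which $\beta\le\Lambda^c\delta$. For $0\le u\le1$,
\begin{equation*}
\var_{\tpi}(u)\le\tpi\big((u-\pi(u))^2\big)\le4\var_\pi(u)+b\le128\CL\,\mathcal E(u)+4\beta+b .
\end{equation*}
Since $\frac d{dt}\var_{\tpi}(P_tu)=-2\mathcal E(P_tu)$, Gr\"onwall's lemma gives $\var_{\tpi}(P_{T/2}u)\le\delta+4\beta+b$. By reversibility, $\mu^0P_T(A)-\tpi(A)$ is the $\tpi$-covariance of $P_{T/2}(\mu^0/\tpi)$ and $P_{T/2}\one_A$. The Cauchy--Schwarz inequality now yields
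\begin{equation}\label{eq:mix}
\|\mu^0P_T-\tpi\|_{\tv}\le12M(\delta+4\beta+b).
\end{equation}

\textbf{Step (III). Conclusion.} Apply Lemma~\ref{lem:disc} with $M_1=12M$, so that $s_1\le2T$, and let $\mu=\mu^0P_T(\cdot|\B^+)$. Invariance of $\tpi$ gives $\mu\le24M\tpi$. Hence $\mu\le48Me^{G^+}\pi$. As $\log(48M)\le2T$, we get $\mu\le e^H\pi$ with $H=c(r+T/\sigma^2)(d+T)$. Step (I), Lemma~\ref{lem:disc} and~\eqref{eq:mix} give
\begin{equation*}
\|\hpi-\mu\|_{\tv}\le\Lambda^c\delta,\qquad\|\mu-\tpi\|_{\tv}\le\Lambda^c\delta+12Mb .
\end{equation*}
So~\eqref{eq:local} holds with $\zeta=\Lambda^c\delta$ and with $24M$ in place of $M$. Here $\Lambda_0=H^{r\log(48M\kappa)}\le\Lambda^c$ and $e^{-H}\le\delta$. Thus~\eqref{eq:scales} holds for $c_2$ large, and Proposition~\ref{prop:prop} gives $\sup_k\eps^k_{\tv}\le\eps$. The last assertion of the theorem follows because a TV distance is at most one.
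\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
Each of the three terms in the condition on $\delta$ is at most $\delta/3$. For $A\ge1$ we have $T\le c\CL AN$. Hence $\Lambda^{c_0r}\le(AN)^{A_0}\le N^{A_0(1+\log A)}$, where $A_0$ does not depend on $A$, $d$ or $\eps$. Choose $A\ge A_0(1+\log A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chi}]
Put $\eta=1+\eta_\chi$, $\eps=\Lambda_*^{c_2}\sqrt\delta$ and $c_0=6c_2$. For $c_2$ large,
\begin{equation*}
\eps^{1+1/(2r)}\le\sqrt\delta\le\eps\le1/(32\eta\kappa).
\end{equation*}
Fix $k$ as before, and let $\tau=\delta^{2r}$. Then $q(w<2\tau)\le4\delta$ by Lemma~\ref{lem:smooth}(iii).

\textbf{Step (I). Discretization.} Let $\Omega=\B\cap\{w\ge2\tau\}\cap\{\pi^0\le\eta\delta^{-1/2}\pi\}$. Since $\|\pi^0/\pi\|_{L^2(\pi)}\le\eta$, we have $\pi(\Omega^c)\le6\kappa\delta$ and $\pi^0(\Omega^c)\le\eta\sqrt{6\kappa\delta}\le1/2$. On $\Omega$ we have $f\ge\tau$. Thus Lemma~\ref{lem:disc} applies to $\pi^0(\cdot|\Omega)$ with $M_1=2\eta\delta^{-2r-1/2}$ and $\lambda_+\le\Lambda_*^cT$. Both $M_1T\Delta^2$ and $M_1T^3h$ are at most $2\eta\delta$, so
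\begin{equation*}
\|\pi^0\widehat P-\pi^0P_T\|_{\tv}\le\Lambda_*^c\sqrt\delta .
\end{equation*}

\textbf{Step (II). Change of the initial law.} Let $\mu'=\min\{\tpi,4\pi\}/(1-b)$. Then $\mu'\le6\pi$, $\mu'\le\frac43\tpi$ and $\|\mu'-\tpi\|_{\tv}\le b$. The last two bounds pass to $\mu'P_T$. For $u=P_T\one_A$, the spectral theorem gives $\mathcal E(u)\le1/T$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:wpi},
\begin{equation*}
|\pi^0(u)-\mu'(u)|\le(\eta+6)\var_\pi(u)^{1/2}\le(\eta+6)(8\CL\delta+\beta)^{1/2}\le\Lambda_*^c\sqrt\delta .
\end{equation*}
Combining this with Step (I), $\|\pi^0\widehat P-\mu'P_T\|_{\tv}\le\Lambda_*^c\sqrt\delta$.

\textbf{Step (III). Conclusion.} We have $\mu'P_T(\B^c)\le\frac43(4\kappa\delta+b)\le\frac12$. Let $\mu=\mu'P_T(\cdot|\B)$, and recall that $\hpi=\pi^0\widehat P(\cdot|\B)$. Using~\eqref{eq:normalize} for the first bound,
\begin{equation*}
\|\hpi-\mu\|_{\tv}\le\Lambda_*^c\sqrt\delta,\qquad\mu\le3\tpi,\qquad\|\mu-\tpi\|_{\tv}\le6\kappa\delta+3b .
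\end{equation*}
On $\B$ we have $G\le103r(d+s)$, so $\mu\le e^H\pi$ with $H=104r(d+s)$. For $c_2$ large, Proposition~\ref{prop:prop} applies with $M=3$, $\zeta=\Lambda_*^c\sqrt\delta$ and $\Lambda_0\le\Lambda_*^c$.
\end{proof}

\section{The Counterexample}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The dynamics will move mass inward through $n$ spherical shells. A perturbation of the outermost shell is cheap in $L^2$, but it eventually reaches the bulk.

\textbf{Step (I). The model.} Let $\phi=N(0,I_3)$ and $t=|x|^2/2$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,-1/2]$ and $1$ on $[0,\infty)$. Define the partition of unity
\begin{equation*}
\chi_j=\psi(t-j)-\psi(t-j-1)\quad(1\le j\le n),\qquad\chi_0=1-\sum_{j=1}^n\chi_j .
\end{equation*}
Let $S_j=\{j\le t\le j+1/2\}$, so that $\chi_j=1$ on $S_j$ for $1\le j\le n$. For these $j$ put $A_j=S_{j+1}$, and let $A_0$ be the rest of $\R^3$. Define
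\begin{equation*}
\rho(\cdot|x')=\frac{\chi_j\phi}{\phi(\chi_j)}\ \ (x'\in A_j),\qquad a_j=\frac{\phi(A_j)}{\phi(\chi_j)},\qquad q_1=\phi\rho=\phi\sum_ja_j\chi_j,\qquad g_k=\frac{\phi}{q_1}.
\end{equation*}
With $\rho_k=\rho$, we get $q_k=q_1$ and $\pi_k=\phi$ for all $k$.

For $j\ge1$ we have $\phi(\chi_j)\asymp\phi(A_j)\asymp\sqrt j\,e^{-j}$, while both $\chi_j\phi$ and $|\nabla(\chi_j\phi)|$ are at most $c\sqrt j\,e^{-j}$. For $j=0$ the same holds with $1$ in place of $\sqrt j\,e^{-j}$. So $\rho$ and its gradient are bounded by an absolute constant, $a_j\asymp1$, and $g_k\asymp1$. In particular $\kappa$ is absolute, and a multiple of $g_k$ is the likelihood of a binary observation.

\textbf{Step (II). A perturbed filter.} Let $w_{1,n}=2$, and let $w_{1,j}=1$ for $j\ne n$. The exact filter with prior $\bar q_1\propto\phi\sum_ja_jw_{1,j}\chi_j$ has the form
\begin{equation*}
\bar q_k\propto\phi\sum_ja_jw_{k,j}\chi_j,\qquad\bar\pi_k\propto u_k\phi,\qquad u_k=\frac{\sum_ja_jw_{k,j}\chi_j}{\sum_ja_j\chi_j},
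\end{equation*}
where $w_{k+1,j}$ is the $\phi$-average of $u_k$ over $A_j$. Hence $1\le w_{k,j}\le2$, and $w_{k+1,j}=w_{k,j+1}$ for $1\le j<n$. It follows that $u_{n-1}=1$ on $S_1$ and $u_{n-1}=2$ on $S_2$. On at least one of these shells, $\bar\pi_{n-1}/\phi$ differs from one by at least $1/3$. Therefore
\begin{equation*}
\|\bar\pi_{n-1}-\phi\|_{\tv}\ge\tfrac13\min\{\phi(S_1),\phi(S_2)\}=:2\eps_0 .
\end{equation*}

\textbf{Step (III). The score estimators.} Take $\hs_k=\nabla\log\bar q_k$. Then~\eqref{eq:lmc} is Langevin Monte Carlo with the exact score of $\bar\pi_k$. This law has LSI constant at most $2$, its score is $cn$-Lipschitz, and $\mathrm{KL}(\phi\|\bar\pi_k)\le\log2$. By~\cite[Theorem 1]{VW}, a target with LSI constant $C$ and $\ell$-Lipschitz score satisfies $\mathrm{KL}_T\le e^{-T/C}\mathrm{KL}_0+8Cd\ell^2h$ when $h\le1/(4C\ell^2)$. With Pinsker's inequality, this gives $\|\hpi_k-\bar\pi_k\|_{\tv}\le e^{-3n}$ for all $k$ when $n$ is large. Hence $\eps_{\tv}^{n-1}\ge\eps_0$.

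It remains to check the conditions on the scores. The difference $\hs_1-\nabla\log q_1$ vanishes off the support of $\chi_n$ and is at most $c\sqrt n$ on it. Its squared $L^2(q_1)$ norm is thus at most $cn^{3/2}e^{-n}\le\Delta^2$. For $k\ge2$, both $\hq_k$ and $\bar q_k$ have the form $\phi\sum_j\alpha_j\chi_j$. The coefficients are $\hpi_{k-1}(A_j)/\phi(\chi_j)$ and $\bar\pi_{k-1}(A_j)/\phi(\chi_j)$, respectively. They are of order one and differ by $O(e^{-2n})$. So the two scores differ by $O(\sqrt n\,e^{-2n})$ everywhere, and Assumption~\ref{as:sm} holds. Finally, every density of this form with coefficients of order one has score bounded by $c|x|$. This completes the verification of~\eqref{eq:oldreg}.
\end{proof}

\end{document}
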